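# A Short Proof of the Corrected Error Bound for Low-Rank Matrix Estimation with Nonconvex Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the main theorem of Gui and Gu (2015), an error bound for least squares with a nonconvex penalty on the singular values. The theorem is false as stated, already for $2\times2$ matrices. Under the same hypotheses we prove a corrected bound with sharp constants, by a one-page argument whose only external ingredient is von Neumann's trace inequality. If the true matrix has $r_1$ large and $r_2$ small nonzero singular values, the argument yields the original inequality verbatim whenever $2r_1\le 27r_2$. For every other pair $(r_1,r_2)$ we give a counterexample. We also prove a corrected oracle property.

## 1 Introduction

The standard way to estimate a low-rank matrix from noisy linear measurements is to penalize its nuclear norm (Negahban and Wainwright, 2011; Koltchinskii et al., 2011). This shrinks all singular values, including the large ones. Nonconvex penalties such as SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) are constant beyond a threshold, and are meant to remove this bias.

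Gui and Gu (2015), cited below as [GG], analyzed these penalties; a conference version is Gui et al. (2016). Their main result, [GG, Theorem 3.4], asserts that the $r_1$ singular values above the threshold contribute to the error only through an $r_1\times r_1$ block of the noise. Li and Wu (2024) state a bound of the same form for stationary points. Other work compares the estimator with the least squares fit of the correct rank. Carlsson et al. (2019) show that the two coincide for an MCP-type penalty under restricted isometry and signal strength conditions. Wang et al. (2026) show this for general folded concave penalties and strong signals when the matrix is fully observed.

Our aim is a simpler proof of the main theorem of [GG]. **At its printed strength the theorem cannot be proved, because it is false** (Example 3.7). It omits the noise that rotates the singular vectors. We have not found this error reported elsewhere. We restore the missing noise, add no hypothesis, and prove the resulting bound. We then determine exactly for which $(r_1,r_2)$ the printed inequality survives.

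The arguments of [GG] and of Li and Wu (2024) split the penalty into the nuclear norm and a concave spectral function, and use derivatives or subgradients of both parts. The proof in [GG] then treats three subspaces separately. We keep the penalty whole. One supporting hyperplane inequality replaces the spectral calculus, and one application of Cauchy–Schwarz replaces the three cases. Sections B.1 and D.1 contain the entire proof.

Several ideas are borrowed. Comparing first-order conditions at the estimate and at the truth, and using the free part of a subgradient against the noise, are in [GG]; see also Koltchinskii et al. (2011) and, for vectors, Wang et al. (2014). Adding a quadratic to make the penalty convex follows Loh and Wainwright (2015). Obtaining spectral subgradients from von Neumann's inequality is the method of Lewis (1995). The subspace in the corrected bound is the tangent space used by Candès and Recht (2009).

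Section 2 describes the model and the estimator. Section 3 states the theorems and counterexamples, and Section 4 concludes. Proofs are in the appendices.

**Notation.** Matrices are real of size $m_1\times m_2$, and $m=\min\{m_1,m_2\}$. The singular values of $A$ are $\gamma_1(A)\ge\dots\ge\gamma_m(A)$, and $\langle A,B\rangle=\operatorname{trace}(A^\top B)$. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms.

## 2 Low-rank Matrix Estimation with Nonconvex Penalties

This section recalls the setting of [GG].

### 2.1 The Observation Model

The unknown matrix $\Theta^*$ has rank $r\ge1$ and nonzero singular values $\gamma_1^*\ge\dots\ge\gamma_r^*$. We observe $y=\mathfrak X(\Theta^*)+\epsilon\in\mathbb R^n$, where $\mathfrak X(\Theta)_i=\langle X_i,\Theta\rangle$. Put
$$
\mathcal L_n(\Theta)=\frac1{2n}\|y-\mathfrak X(\Theta)\|_2^2,\qquad G=\nabla\mathcal L_n(\Theta^*)=-\frac1n\sum_{i=1}^n\epsilon_iX_i,\qquad g=\|G\|_2 .
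$$

### 2.2 An Example

**Example 2.1** (Full Observation)**.** Let $n=m_1m_2$, and let the $X_i$ run through the matrices $\sqrt n\,e_je_k^\top$. Arrange $y/\sqrt n$ as a matrix $Y=\Theta^*+E$. Then $\mathcal L_n(\Theta)=\frac12\|Y-\Theta\|_F^2$ and $G=-E$.

### 2.3 The Estimator

For $\lambda>0$, let $\widehat\Theta$ be any global minimizer of
$$
J(\Theta)=\mathcal L_n(\Theta)+\mathcal P_\lambda(\Theta),\qquad \mathcal P_\lambda(\Theta)=\sum_{i=1}^m p_\lambda(\gamma_i(\Theta)),
$$
and write $\widehat\Delta=\widehat\Theta-\Theta^*$. Our examples use SCAD with parameter $b>2$, given by $p_\lambda(0)=0$ and $p_\lambda'(t)=\min\{\lambda,(b\lambda-t)_+/(b-1)\}$.

## 3 Main Theory

We choose orthonormal bases of $\mathbb R^{m_1}$ and $\mathbb R^{m_2}$ in which $\Theta^*=\sum_{i\le r}\gamma_i^*e_ie_i^\top$. In these bases the projection $\Pi_{\mathcal F}$ of [GG] keeps the entries with $i,j\le r$, and $\Pi_{\mathcal F^\perp}$ keeps those with $i,j>r$. The restricted set is
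$$
\mathcal C=\{\Delta:\ \|\Pi_{\mathcal F^\perp}(\Delta)\|_*\le5\|\Pi_{\mathcal F}(\Delta)\|_*\}.
$$

**Assumption 3.1** (Restricted Strong Convexity)**.** For some $\kappa>0$, all $\Delta\in\mathcal C$ satisfy $n^{-1}\|\mathfrak X(\Delta)\|_2^2\ge\kappa\|\Delta\|_F^2$.

**Assumption 3.2** (Restricted Strong Smoothness)**.** For some $\rho\ge\kappa$, all $\Delta\in\mathcal C$ satisfy $n^{-1}\|\mathfrak X(\Delta)\|_2^2\le\rho\|\Delta\|_F^2$.

**Assumption 3.3.** The function $p_\lambda$ is continuously differentiable on $[0,\infty)$, and for some $\nu>0$ and $\zeta\ge0$:

(i) $p_\lambda'(t)=0$ for $t\ge\nu$;

(ii) $p_\lambda'(t)+\zeta t$ is nondecreasing;

(iii) $p_\lambda(0)=0$, $p_\lambda'(0)=\lambda$, and $0\le p_\lambda'\le\lambda$.

The first two assumptions are those of [GG], written out for the quadratic loss. The third follows from [GG, Assumption 3.3] with $\zeta=\zeta_-$, because there $p_\lambda'-\lambda$ is monotone and runs from $0$ to $-\lambda$. SCAD has $\nu=b\lambda$ and $\zeta=1/(b-1)$.

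### 3.1 Results for the Generic Observation Model

Let $r_1$ be the number of $\gamma_i^*$ that are at least $\nu$, and let $r_2=r-r_1$. Let $\tau$ be the spectral norm of the leading $r_1\times r_1$ block of $G$, with $\tau=0$ if $r_1=0$. Under Assumptions 3.1 and 3.3, with $\widehat\Delta\in\mathcal C$, $\kappa>\zeta$ and $\lambda\ge2g$, [GG, Theorem 3.4] asserts that
$$
\|\widehat\Delta\|_F\le\frac{\tau\sqrt{r_1}+3\lambda\sqrt{r_2}}{\kappa-\zeta}.\tag{3.1}
$$

The correct noise term involves the whole of the first $r_1$ rows and columns. Let $\Pi_{\mathcal T}$ keep the entries with $\min\{i,j\}\le r_1$, and put $\eta=\|\Pi_{\mathcal T}(G)\|_F$. Each row and each column of $G$ has length at most $g$, so
$$
\eta\le\sqrt{2r_1}\,g.\tag{3.2}
$$

**Theorem 3.4** (Deterministic Bound)**.** Under Assumptions 3.1 and 3.3, if $\widehat\Delta\in\mathcal C$, $\kappa>\zeta$ and $\lambda\ge g$, then
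$$
\|\widehat\Theta-\Theta^*\|_F\le\frac{\sqrt{\eta^2+r_2(\lambda+g)^2}}{\kappa-\zeta}.\tag{3.3}
$$

**Corollary 3.5** (The Original Inequality)**.** Suppose in addition that $\lambda\ge2g$, and let $\bar\tau=\|\Pi_{\mathcal T}(G)\|_2$. Then
$$
\|\widehat\Theta-\Theta^*\|_F\le\frac{\bar\tau\sqrt{2r_1}+\frac32\lambda\sqrt{r_2}}{\kappa-\zeta}.\tag{3.4}
$$
Moreover, (3.1) holds as printed in each of the following cases:

(a) $2r_1\le27r_2$;

(b) $G_{ij}=0$ whenever exactly one of $i,j$ is at most $r_1$.

Thus the qualitative message of [GG] stands: the large singular values contribute no term proportional to $\lambda$. Case (b) includes designs that are diagonal in the chosen bases, which correspond to sparse regression.

The oracle theorem [GG, Theorem 3.5] identifies $\widehat\Theta$ with the least squares fit over $\mathcal F$, the range of $\Pi_{\mathcal F}$. This is also false. A true statement is obtained with an oracle that knows only the rank, as in Carlsson et al. (2019).

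**Theorem 3.6** (Oracle Property)**.** Under Assumptions 3.1–3.3, suppose that $\widehat\Delta\in\mathcal C$, $\kappa>\zeta$, and
$$
\gamma_r^*\ge\nu+\frac{4\sqrt r\,g}{\kappa},\qquad \lambda\ge2g+\frac{7\sqrt r\,\rho g}{\kappa}.
$$
Then $\widehat\Theta$ has rank $r$, it minimizes $\mathcal L_n$ among all matrices of rank at most $r$, and $\|\widehat\Delta\|_F\le9\eta/(4\kappa)$.

The hypotheses of [GG, Theorem 3.5] have $2$ in place of both $4$ and $7$. We do not settle whether rank recovery holds with those smaller constants.

### 3.2 Results for Specific Examples

We now show that the corrections are necessary. Throughout this subsection the model is Example 2.1, so Assumptions 3.1 and 3.2 hold in every direction with $\kappa=\rho=1$.

**Example 3.7** (A Counterexample)**.** Take SCAD with $\lambda=4$ and $b=3$, so that $\nu=12$ and $\zeta=1/2$. Let
$$
\Theta^*=\begin{pmatrix}20&0\\0&0\end{pmatrix},\qquad Y=\begin{pmatrix}20&1\\0&0\end{pmatrix}.
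$$
The unique minimizer is $\widehat\Theta=Y$, by Lemma C.1. Here $g=1$ and $\Pi_{\mathcal F^\perp}(\widehat\Delta)=0$, so all hypotheses of [GG, Theorems 3.4 and 3.5] hold. Since $\tau=0$ and $r_2=0$, inequality (3.1) reads $1\le0$. The least squares fit over $\mathcal F$ is $\Theta^*$, which differs from $\widehat\Theta$.

The faulty steps are [GG, (B.5) and (B.15)]. They treat $\Pi_{\mathcal F}+\Pi_{\mathcal F^\perp}$ as the identity, although this map deletes both off-diagonal blocks.

**Proposition 3.8** (Exact Range)**.** For all nonnegative integers $r_1,r_2$ with $2r_1>27r_2$, some instance with these values satisfies the hypotheses of [GG, Theorem 3.4] and violates (3.1). For all $r_1\ge0$ and $r_2\ge1$, the ratio of the two sides of (3.3) can be arbitrarily close to $1$ under the same hypotheses.

The failure does not depend on specially chosen noise.

**Proposition 3.9** (Arbitrary Noise)**.** Fix a penalty satisfying Assumption 3.3 with $\zeta<1$, and fix $E$ with $\|E\|_2\le\lambda$. Let $\Theta^*=a\sum_{i\le r}e_ie_i^\top$. As $a\to\infty$, we have $\widehat\Delta\to E-\Pi_{\mathcal F^\perp}(E)$, and hence $\|\widehat\Delta\|_F\to\eta$. If $\Pi_{\mathcal F}(E)\ne0$, then $\widehat\Delta\in\mathcal C$ for all large $a$.

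**Remark 3.10.** Let the $\epsilon_i$ be independent $N(0,\sigma^2)$ variables and let $r_1=r$. Then $\Pi_{\mathcal F}(E)\neq0$ almost surely, and $n\eta^2/\sigma^2$ is chi-squared with $r(m_1+m_2-r)$ degrees of freedom. The law of $n\tau^2/\sigma^2$ depends on $r$ alone. So for fixed $r$ and sufficiently strong signals, (3.1) typically understates the error by a factor of order $\sqrt{m_1+m_2}$. The faster rates in [GG, Corollaries 3.6 and 3.8] were derived from (3.1), and we do not recover them.

## 4 Conclusions

A supporting hyperplane inequality and Cauchy–Schwarz give a sharp error bound for low-rank estimation with nonconvex penalties. The bound implies the main inequality of [GG] for every pair $(r_1,r_2)$ for which that inequality is true. Nonconvex penalties remove the shrinkage of large singular values and can recover the rank, but the cost of estimating the singular vectors remains.

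## A Background

We use two classical facts about matrices $A,B$ of the same size (Horn and Johnson, 2013, Chapter 7). Von Neumann's trace inequality states that
$$
\langle A,B\rangle\le\sum_{i=1}^m\gamma_i(A)\gamma_i(B).
$$
Weyl's inequality states that $|\gamma_i(A)-\gamma_i(B)|\le\|A-B\|_2$ for every $i$. Theorem 3.4 and Corollary 3.5 need only the first.

## B Proof of the Main Results

### B.1 Proof of Theorem 3.4

Define $\mathcal H(\Theta)=\mathcal P_\lambda(\Theta)+\frac\zeta2\|\Theta\|_F^2$.

**Lemma B.1.** Let Assumption 3.3 hold, and let $A=\sum_{i\le k}a_iu_iv_i^\top$ be a singular value decomposition with $a_1\ge\dots\ge a_k>0$. Suppose that $A^\top Z=0$, $ZA^\top=0$ and $\|Z\|_2\le\lambda$. Put $W=\sum_{i\le k}p_\lambda'(a_i)u_iv_i^\top+Z$. Then for every $B$,
$$
\mathcal H(B)\ge\mathcal H(A)+\langle W+\zeta A,\,B-A\rangle,\tag{B.1}
$$
or equivalently,
$$
\mathcal P_\lambda(B)\ge\mathcal P_\lambda(A)+\langle W,B-A\rangle-\tfrac\zeta2\|B-A\|_F^2.\tag{B.2}
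$$
In particular, $\mathcal H$ is convex.

The lemma is proved in Section D.1.

*Proof of Theorem 3.4.* Since $\|\Pi_{\mathcal F^\perp}(G)\|_2\le g\le\lambda$, Lemma B.1 applies at $A=\Theta^*$ with
$$
W=\sum_{r_1<i\le r}p_\lambda'(\gamma_i^*)\,e_ie_i^\top-\Pi_{\mathcal F^\perp}(G).
$$
The objective $J$ is the sum of the quadratic $\mathcal L_n-\frac\zeta2\|\cdot\|_F^2$ and the convex function $\mathcal H$. Hence, for $0<t\le1$,
$$
0\le\frac{J(\widehat\Theta-t\widehat\Delta)-J(\widehat\Theta)}{t}\le-\langle\nabla\mathcal L_n(\widehat\Theta)-\zeta\widehat\Theta,\widehat\Delta\rangle+O(t)+\mathcal H(\Theta^*)-\mathcal H(\widehat\Theta).
$$
By (B.1), $\mathcal H(\Theta^*)-\mathcal H(\widehat\Theta)\le-\langle W+\zeta\Theta^*,\widehat\Delta\rangle$. Also, $\langle\nabla\mathcal L_n(\widehat\Theta),\widehat\Delta\rangle=\langle G,\widehat\Delta\rangle+n^{-1}\|\mathfrak X(\widehat\Delta)\|_2^2$. Letting $t\to0$ and using Assumption 3.1, we obtain
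$$
(\kappa-\zeta)\|\widehat\Delta\|_F^2\le-\langle G+W,\widehat\Delta\rangle\le\|G+W\|_F\,\|\widehat\Delta\|_F .
$$

It remains to sum the squared entries of $G+W$. Those with $\min\{i,j\}>r$ vanish, and those with $\min\{i,j\}\le r_1$ contribute $\eta^2$. For $r_1<k\le r$, put $x=|G_{kk}|$, so that $x\le g\le\lambda$. Row $k$ and column $k$ of $G$ have length at most $g$. The entries with $\min\{i,j\}=k$ therefore contribute at most
$$
2(g^2-x^2)+(x+\lambda)^2=2g^2+2\lambda^2-(\lambda-x)^2\le(\lambda+g)^2 .
$$
Thus $\|G+W\|_F^2\le\eta^2+r_2(\lambda+g)^2$. □

### B.2 Proof of Corollary 3.5

*Proof.* The numerator of (3.3) is at most $\eta+\frac32\lambda\sqrt{r_2}$. The matrix $\Pi_{\mathcal T}(G)$ has rank at most $2r_1$, so $\eta\le\bar\tau\sqrt{2r_1}$. This gives (3.4).

In case (a), inequality (3.2) bounds the squared numerator by $\lambda^2(2r_1+9r_2)/4\le9\lambda^2r_2$. In case (b), $\Pi_{\mathcal T}(G)$ is supported on the leading $r_1\times r_1$ block, so $\eta\le\tau\sqrt{r_1}$. □

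### B.3 Proof of Theorem 3.6

We need smoothness in rank-one directions, which may lie outside $\mathcal C$.

**Lemma B.2.** Under Assumption 3.2, all unit vectors $u,v$ satisfy $\|\mathfrak X(uv^\top)\|_2\le1.1\sqrt{n\rho}$.

The lemma is proved in Section D.2.

*Proof of Theorem 3.6.* Here $r_2=0$ and $\lambda\ge9g$. Put $\delta=\|\widehat\Delta\|_F$ and $R=4\sqrt r\,g/\kappa$. If $g=0$, Theorem 3.4 gives $\widehat\Theta=\Theta^*$, which minimizes $\mathcal L_n$ because $G=0$. So assume $g>0$.

**The error.** We claim that
$$
\delta\le\frac{9\eta}{4\kappa}\le\frac{3.2\sqrt r\,g}{\kappa}<R.\tag{B.3}
$$
The last two inequalities follow from (3.2). For the first, assume $\delta>0$, and let $t=\min\{1,R/\delta\}$ and $B=\Theta^*+t\widehat\Delta$.

Both $\mathcal H$ and $\mathcal L_n-\frac\zeta2\|\cdot\|_F^2$ are convex on the segment from $\Theta^*$ to $\widehat\Theta$, so $J(B)\le J(\Theta^*)$. Weyl's inequality gives $\gamma_r(B)\ge\nu$, so $\mathcal P_\lambda(B)\ge rp_\lambda(\nu)=\mathcal P_\lambda(\Theta^*)$. Applying (B.2) at $\Theta^*$ with $W=-9\,\Pi_{\mathcal F^\perp}(G)$, we get
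$$
0\ge\mathcal L_n(B)-\mathcal L_n(\Theta^*)+\tfrac19\big[\mathcal P_\lambda(B)-\mathcal P_\lambda(\Theta^*)\big]\ge-\eta\,t\delta+\tfrac12\big(\kappa-\tfrac\zeta9\big)(t\delta)^2 .
$$
Hence $t\delta\le9\eta/(4\kappa)<R$. This forces $t=1$, which proves (B.3) and shows that $\gamma_r(\widehat\Theta)\ge\nu$.

**The rank.** Suppose that $s=\gamma_{r+1}(\widehat\Theta)>0$, with singular vectors $u,v$. By Weyl's inequality, $s\le\delta$. Adding a small multiple of $uv^\top$ to $\widehat\Theta$ changes only this singular value, so optimality gives $p_\lambda'(s)=-\langle\nabla\mathcal L_n(\widehat\Theta),uv^\top\rangle$. By Assumptions 3.2 and 3.3 and Lemma B.2,
$$
\lambda-\zeta\delta\le p_\lambda'(s)\le g+n^{-1}\|\mathfrak X(uv^\top)\|_2\|\mathfrak X(\widehat\Delta)\|_2\le g+1.1\rho\delta .
$$
Since $\zeta<\rho$, (B.3) yields $\lambda\le g+6.72\sqrt r\,\rho g/\kappa$, a contradiction. So $\widehat\Theta$ has rank $r$.

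**The oracle.** Every $A$ of rank at most $r$ satisfies $\mathcal P_\lambda(A)\le rp_\lambda(\nu)=\mathcal P_\lambda(\widehat\Theta)$. Hence $J(\widehat\Theta)\le J(A)$ implies $\mathcal L_n(\widehat\Theta)\le\mathcal L_n(A)$. □

## C Proof of the Results for Specific Examples

The following thresholding rule is known; see, for example, Wang et al. (2026). We include a proof.

**Lemma C.1.** In Example 2.1, let Assumption 3.3 hold with $\zeta<1$. Suppose that each singular value of $Y$ is at least $\nu$ or at most $\lambda$. Then the unique minimizer of $J$ is the matrix $A$ obtained from $Y$ by setting the singular values below $\nu$ to zero.

*Proof.* Lemma B.1 applies with $W=Z=Y-A=-\nabla\mathcal L_n(A)$. By (B.2), every $B$ satisfies $J(B)\ge J(A)+\frac{1-\zeta}2\|B-A\|_F^2$. □

### C.1 Exact Range

*Proof of Proposition 3.8.* Use SCAD with $b\ge3$, and set $a=b^2$, $\lambda=2+2/a$ and $c=\min\{r_2,1\}$. Then $3<\nu\le a$. Define the block diagonal matrices
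$$
\Theta^*=\begin{pmatrix}a&0\\0&0\end{pmatrix}^{\oplus r_1}\oplus\,3I_{r_2},\qquad Y=\begin{pmatrix}a&1\\c&c/a\end{pmatrix}^{\oplus r_1}\oplus\,2I_{r_2}.
$$
They have the prescribed values of $r_1$ and $r_2$. Moreover $\tau=0$, $\eta^2=(1+c)r_1$, and $1\le g\le1+1/a=\lambda/2$.

Each $2\times2$ block of $Y$ has rank one and norm at least $a$. By Lemma C.1, $\widehat\Theta$ keeps these blocks and replaces $2I_{r_2}$ by zero. Consequently
$$
\|\Pi_{\mathcal F^\perp}(\widehat\Delta)\|_*=r_1c/a,\qquad \|\Pi_{\mathcal F}(\widehat\Delta)\|_*=3r_2 .
$$
So $\widehat\Delta\in\mathcal C$ for large $b$; if $r_2=0$, both norms vanish.

As $b\to\infty$, we have $\zeta\to0$, $\lambda\to2$, $g\to1$, and
$$
\|\widehat\Delta\|_F^2\to(1+c)r_1+9r_2 .
$$
The squared right side of (3.3) has the same limit. The squared right side of (3.1) tends to $36r_2$, which is strictly smaller when $2r_1>27r_2$. □

### C.2 Arbitrary Noise

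*Proof of Proposition 3.9.* For $a\ge\nu+\lambda$, Weyl's inequality shows that $r$ singular values of $Y$ are at least $\nu$ and the others are at most $\lambda$. Assumption 3.3 gives $\lambda\le\zeta\nu<\nu$. By Lemma C.1, $\widehat\Theta$ has rank $r$, and $Z=Y-\widehat\Theta=E-\widehat\Delta$ satisfies
$$
\|Z\|_2\le\lambda,\qquad \widehat\Theta^\top Z=0,\qquad Z\widehat\Theta^\top=0 .
$$
Thus $\widehat\Delta$ is bounded in $a$, and so are $\Theta^{*\top}Z=-\widehat\Delta^\top Z$ and $Z\Theta^{*\top}=-Z\widehat\Delta^\top$. The first $r$ rows and columns of $E-\widehat\Delta$ are therefore $O(1/a)$.

Partition $\widehat\Delta$ after its first $r$ rows and columns. Since $\widehat\Theta$ has rank $r$, its Schur complement vanishes for large $a$, which gives
$$
\widehat\Delta_{22}=\widehat\Delta_{21}(aI_r+\widehat\Delta_{11})^{-1}\widehat\Delta_{12}=O(1/a).
$$
This proves the limit. If $\Pi_{\mathcal F}(E)\ne0$, the limit lies in the interior of $\mathcal C$. □

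## D Proof of Auxiliary Lemmas

### D.1 Proof of Lemma B.1

*Proof.* The function $h(t)=p_\lambda(t)+\zeta t^2/2$ is convex on $[0,\infty)$, with $h'(0)=\lambda$. The matrix $C=W+\zeta A$ therefore has ordered singular values $c_i=h'(a_i)\ge\lambda$ for $i\le k$, and $c_i\le\lambda$ for $i>k$. In both cases $h(t)-c_it$ is minimized over $t\ge0$ at $t=\gamma_i(A)$. By von Neumann's inequality,
$$
\mathcal H(B)-\langle C,B\rangle\ge\sum_i\big[h(\gamma_i(B))-c_i\gamma_i(B)\big]\ge\sum_i\big[h(\gamma_i(A))-c_i\gamma_i(A)\big]=\mathcal H(A)-\langle C,A\rangle .
$$
This is (B.1), and expanding the squares gives (B.2). Taking $Z=0$ shows that $\mathcal H$ has a supporting affine function at every point, so it is convex. □

### D.2 Proof of Lemma B.2

*Proof.* Let $D=uv^\top$. The claim is immediate if $D\in\mathcal C$. Otherwise $5\|\Pi_{\mathcal F}(D)\|_*<\|\Pi_{\mathcal F^\perp}(D)\|_*\le1$. With $K=\frac25e_1e_1^\top$, both $D+K$ and $D-K$ then lie in $\mathcal C$. The parallelogram law gives
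$$
\|\mathfrak X(D)\|_2^2\le\tfrac12\|\mathfrak X(D+K)\|_2^2+\tfrac12\|\mathfrak X(D-K)\|_2^2\le n\rho\big(1+\tfrac4{25}\big)\le1.21\,n\rho .\qquad\square
$$
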